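# Private Multi-Task Learning with Unknown Groups: A Black-Box Reduction and Applications to Clustered Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Clients in a federation often fall into groups of related tasks, and these groups are both unknown and sensitive. We give a black-box reduction that handles unknown groups under client-level billboard privacy, for any bounded loss. It assumes a private base learner that nearly meets a constant fraction of its clients' loss targets whenever one model could meet them all. From this learner we build one private list of models. With this list, every subset of clients simultaneously does as well as with its own best model, up to an expected error that exceeds the base learner's by a polylogarithmic factor divided by $\epsilon$. A variant posts $\widetilde O(K)$ models and competes with the best $K$. For $m$ clients with 1-Lipschitz convex losses on the unit ball of $\mathbb R^d$, its average excess loss is $\widetilde O(K\sqrt d/(\epsilon m))$, with no separation assumption. We prove that this rate is optimal up to logarithms. For an arbitrary private algorithm on $s$ clients, with no accuracy assumption, we also prove a core-stability guarantee for coalitions above size $\widetilde O(s^2/\epsilon)$. Our algorithms use a trusted server and may take exponential time.

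## 1 Introduction

Multi-task learning (MTL) lets each client in a federation borrow strength from clients with related tasks. Hu, Wu and Smith (2023) formulated client-level privacy for MTL in the *billboard model*: a server posts a differentially private signal, and each client combines it with its own data. Their signal is a mean model, and they observe that one mean can be posted per cluster when the clusters are fixed in advance. They leave open more general task relationships and the connection between client-level privacy and fairness.

The two questions meet when the clusters are unknown. Suppose that some small set of clients could train a good private model if only they could find one another. **Can one billboard serve every such set at once?** There are exponentially many candidate sets, they overlap, and membership depends on private data. Separate private runs on these sets cannot be composed. Private clustering methods typically need a metric on the data, or else pay for the logarithm of the number of models.

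We answer the question by a reduction to private learning for a single group. Our contributions are as follows.

- **All coalitions at once** (Theorem 2). Take any bounded loss and any private base learner in the sense of Definition 2, with additive error $\Delta$ and constant success fraction. We post one list of $\widetilde O(m)$ models. The largest total regret of any coalition, relative to its own best model, is $\widetilde O(\Delta/\epsilon)$ in expectation. This bound does not depend on the number of groups.
- **From one model to $K$** (Theorem 3). Under the same assumption, $\widetilde O(K)$ private models match the total loss of the best $K$ models up to an additive $\widetilde O(K\Delta/\epsilon)$.
- **The convex rate** (Section 5). For 1-Lipschitz convex losses on the unit ball, this error is $\widetilde O(K\sqrt d/\epsilon)$, and we prove a lower bound that matches up to logarithms. The upper bound covers mean-regularized MTL with a learned partition.
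- **Arbitrary private algorithms** (Theorem 5). Fix any private algorithm on $s$ clients. With high probability, no coalition above size $\widetilde O(s^2/\epsilon)$ is left entirely unsatisfied if that algorithm would likely satisfy all its members.

The groups that we train on are never published. We draw them one after another, with probability exponential in their size, from the sets of clients that one model could satisfy. A client may influence many draws without being selected. The main step is a martingale argument showing that its total influence does not grow with the number of draws.

These results concern the number of clients needed. They assume a trusted server and do not bound running time.

## 2 Background and Related Work

**Private multi-task learning.** The billboard model is due to Hsu et al. (2014). Hu et al. (2023) and Bietti et al. (2022) use it to learn one shared model, and Jain et al. (2021) use it to learn one shared representation. Aliakbarpour et al. (2024) relate it to metalearning and separate it from general joint differential privacy. Learning several models for unknown groups is the subject of clustered federated learning (Ghosh et al., 2020; Mansour et al., 2020).

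**Fairness.** Private training can disproportionately harm small groups (Bagdasaryan et al., 2019). Private worst-group optimization trains one model for known groups (Zhou and Bassily, 2024; Cairney-Leeming et al., 2026). We instead compare against coalitions that could leave the federation, a viewpoint taken without privacy by Donahue and Kleinberg (2021) and Chaudhury et al. (2022).

**Private clustering and covering.** The closest general method is the private greedy algorithm of Gupta et al. (2010), sharpened by Ghazi et al. (2024). For a finite class $\mathcal H$, its additive error scales as $K\log|\mathcal H|/\epsilon$. On a net of the unit ball this gives $\widetilde O(Kd/\epsilon)$, the best earlier bound we know for arbitrary convex losses.

A $\sqrt d$ dependence is known for Euclidean objectives such as $k$-means, by methods that use their geometry (Ghazi et al., 2020; Nguyen et al., 2021). FriendlyCore (Tsfadia et al., 2022) passes a stable, unpublished subset to a private algorithm, as we do. It uses pairwise tests and needs a majority cluster. Its clustering applications, like those of Cohen et al. (2021), assume separation. Afzali et al. (2026) give a black-box reduction for the different task of private density estimation.

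**Borrowed techniques.** Our sampling law is the hard-core distribution of statistical physics. Retiring clients to limit their privacy loss comes from Gupta et al. (2010), and subsampling once before a long adaptive computation comes from Ghazi et al. (2024). We also use the generalization property of privacy (Dwork et al., 2015a), fingerprinting (Bun et al., 2014; Dwork et al., 2015b), and distance to instability (Dwork and Lei, 2009).

## 3 Multi-Task Setup and Privacy Formulation

### 3.1 Problem Setup

There are $m\ge3$ clients. Client $k$ holds a local dataset $x_k$. A model $o\in\mathcal O$ has loss $\ell_k(o)=\ell(o,x_k)\in[0,1]$. For example, $o$ may be an initialization or a representation, and $\ell_k(o)$ the loss after local fine-tuning.

We compete with a nonempty class $\mathcal H\subseteq\mathcal O$. We take $\mathcal H$ countable and all maps measurable. For continuous losses, a countable dense subset suffices.

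The server posts a finite list $B$ of models. Each client uses its best entry and incurs $\ell_k(B)=\min_{o\in B}\ell_k(o)$. For $\alpha\ge 0$, define the *coalition regret*
$$
\mathrm{Reg}_\alpha(B)=\sup_{h\in\mathcal H}\sum_{k=1}^m\big(\ell_k(B)-\ell_k(h)-\alpha\big)_+ .
$$
This one number controls every nonempty coalition $S\subseteq[m]$:
$$
\frac1{|S|}\sum_{k\in S}\ell_k(B)\le\inf_{h\in\mathcal H}\frac1{|S|}\sum_{k\in S}\ell_k(h)+\alpha+\frac{\mathrm{Reg}_\alpha(B)}{|S|}. \tag{1}
$$
We also consider the clustered objective
$$
\mathrm{OPT}_K=\inf_{h_1,\dots,h_K\in\mathcal H}\sum_{k=1}^m\min_{i\le K}\ell_k(h_i).
$$

### 3.2 Privacy Formulation

**Definition 1 (Billboard privacy).** An algorithm $\mathcal M$ is $(\epsilon,\delta)$-differentially private (DP) if
$$\Pr[\mathcal M(x)\in E]\le e^\epsilon\Pr[\mathcal M(x')\in E]+\delta$$
for every event $E$ and all inputs $x,x'$ that differ in one client's entire data. An MTL algorithm is $(\epsilon,\delta)$-*billboard private* if each client's model is computed from its own data and one common $(\epsilon,\delta)$-DP output.

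A *request* is a pair $(x,\tau)$ consisting of a local dataset and a loss target $\tau<1$. A collection of requests $(x_i,\tau_i)$ is *feasible* if some $h\in\mathcal H$ has $\ell(h,x_i)\le\tau_i$ for all $i$. Every subcollection of a feasible collection is feasible.

**Definition 2 (Base learner).** An $(s,\gamma,\kappa)$-*learner* maps $s\ge1$ requests to a random model $o$. On every feasible input, the expected number of indices with $\ell(o,x_i)\le\tau_i+\gamma$ is at least $\kappa s$.

Throughout, $\epsilon\in(0,1]$, $\delta\in(0,1/m]$ and $\Lambda=\ln(m/\delta)$. The notation $\widetilde O$ hides powers of $\Lambda$, and $C$ denotes universal constants.

**Assumption 1.** Let $\alpha\in[1/m,1)$ and $\kappa\in[1/m,1]$. For every $\gamma\in[\alpha/4,1/4]$ there is an $(s(\gamma),\gamma,\kappa)$-learner $A_\gamma$ that is $(1,\delta/m^7)$-DP under replacement of one request. We call
$$\Delta=\sup_{\alpha/4\le\gamma\le1/4}\gamma\,s(\gamma)$$
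its additive error.

**Remark (Generality of Assumption 1).** For Lipschitz convex losses we obtain $\kappa=1/2$ in Section 5. For zero-one losses, a private learner with expected empirical error at most $1/2$ on all realizable inputs also has $\kappa=1/2$.

For any bounded loss, an empirical risk minimizer with worst-case expected average excess loss $\gamma/2$ is an $(s,\gamma,\gamma/4)$-learner. Indeed, its expected success fraction $f$ satisfies $\gamma/2\ge-f+\gamma(1-f)$. In this last case our overhead is polynomial in $1/\alpha$.

## 4 PCL: Private Coalition Learning

### 4.1 Algorithm

Algorithm 1 runs in stages. In each stage, every sampled client asks for a fixed improvement over its current loss. A stage consists of passes, and each pass draws disjoint feasible groups and trains on the large ones. A client tries again in the next pass only if its group was trained and the resulting model did not serve it. These retries are needed because the base learner may always favor the majority within a group.

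The parameters are
$$
J=\lceil\log_{4/3}(1/\alpha)\rceil,\qquad R=\lceil 4\kappa^{-1}\ln m\rceil,\qquad N=JR,\qquad \gamma_j=\tfrac14(\tfrac34)^j,\qquad p=\epsilon/3,
$$
$$
\delta_0=\frac{\delta}{mN},\qquad b=\ln\frac1{\delta_0},\qquad \rho=\frac1{200N\ln(8/\delta)},\qquad Q=\frac{8\ln m}{\rho},\qquad T=\Big\lceil\frac{16QK}{\kappa}\Big\rceil .
$$

**Algorithm 1: PCL**

**Input:** a nonempty public list $B_0$ and an integer $K\ge1$.

1. Put each client in $V$ independently with probability $p$. Set $B=B_0$.
2. For each *stage* $j=0,\dots,J-1$:
   - Set $U=V$. Fix the targets $\tau_k=\ell_k(B)-2\gamma_j$ for this stage.
   - Repeat the following *pass* $R$ times:
     - In each of $T$ *rounds*, draw a feasible $G\subseteq U$, possibly empty, with probability proportional to $\rho^{|G|}$. Remove $G$ from $U$ and compute $y=\mathrm{Train}(G)$.
     - Whenever $y\ne\bot$, append $y$ to $B$ and call the members of $G$ *trained*. Such a member $k$ is *served* if $\ell_k(y)\le\tau_k+\gamma_j$.
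     - After the $T$ rounds, reset $U$ to the clients that were trained but not served in this pass.
3. Post $B$. Each client selects its best entry.

**Train$(G)$:** Let $s=s(\gamma_j)$. If $|G|\ge s$ and $|G|+\mathrm{Lap}(1)\ge s+b$, run $A_{\gamma_j}$ on the requests of a uniformly random ordered $s$-subset of $G$. Otherwise return $\bot$.

We call the clients currently in $U$ *active*.

### 4.2 Privacy Analysis

**Theorem 1.** Under Assumption 1, the list posted by Algorithm 1 is $(\epsilon,\delta)$-DP for every $K$ and $B_0$. The clients' models are therefore $(\epsilon,\delta)$-billboard private.

The parameter $\rho$ depends on the number of passes, but not on the number of groups drawn in a pass. This is why one billboard can serve arbitrarily many groups. The proof is in Appendix A.1.

### 4.3 Utility Analysis

**Theorem 2 (All coalitions).** Under Assumption 1, run Algorithm 1 with $K=m$ and one arbitrary initial model. On every dataset it posts at most $Cm\Lambda^2/\kappa$ models, and
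$$
\mathbb E\,\mathrm{Reg}_\alpha(B)\le\frac{C\Lambda^6\Delta}{\kappa^2\epsilon}.
$$

For example, suppose that $\kappa$ is constant and $\gamma s(\gamma)$ is nonincreasing. By (1), coalitions above size $\widetilde O(s(\alpha/4)/\epsilon)$ then have expected average excess loss at most $2\alpha$. The other clients may hold arbitrary data.

**Theorem 3 ($K$ clusters).** Under Assumption 1, for every $K\ge1$ there is an $(\epsilon,\delta)$-DP algorithm that posts at most $CK\Lambda^7/\kappa^3$ models and satisfies, on every dataset,
$$
\mathbb E\sum_{k=1}^m\ell_k(B)\le\mathrm{OPT}_K+\alpha m+\frac{CK\Lambda^7\Delta}{\kappa^2\epsilon}.
$$

The length of the list matters because a client must choose an entry using few examples. Our lists are short enough for the guarantee to carry over to test loss.

**Corollary 4 (Test loss).** Suppose that the clients are independent, $x_k$ consists of $n$ i.i.d. examples from a distribution $P_k$, and $\ell_k$ is the empirical mean of a $[0,1]$-valued loss with expectation $\mathcal L_k$. Let $o_k$ be the model selected by client $k$ in Theorem 2. For every fixed nonempty $S$,
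$$
\mathbb E\frac1{|S|}\sum_{k\in S}\mathcal L_k(o_k)\le\inf_{h\in\mathcal H}\frac1{|S|}\sum_{k\in S}\mathcal L_k(h)+\alpha+\frac{C\Lambda^6\Delta}{\kappa^2\epsilon|S|}+C\sqrt{\frac{\ln m}{n}}.
$$

The complexity of the class enters only through the term divided by $|S|$. These three results are proved in Appendix A.2.

### 4.4 Learners Without a Worst-Case Guarantee

Some private algorithms work only on favorable data and do not satisfy Assumption 1. A different mechanism competes with these at quadratic cost.

Fix any rule that decides from $(o,x_k)$ whether client $k$ *accepts* $o$. For an algorithm $A$ on $s$ clients, let $A(S)$ be its output on a uniformly random ordered $s$-subset of $S$. A coalition $S$ *blocks* $B$ if both of the following hold:

- No member of $S$ accepts an entry of $B$.
- With probability at least $1/2$, all members of $S$ accept $A(S)$.

**Theorem 5 (Core stability).** Let $A$ be any $(1,1/(4m))$-DP algorithm on $s$ clients. There is an $(\epsilon,\delta)$-DP algorithm that posts at most $m$ models such that, on every dataset, with probability at least $1-\delta$ no coalition of size at least $Cs^2\Lambda^2/\epsilon$ blocks its list.

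The mechanism and proof are in Appendix A.3.

## 5 Applications to Clustered Federated Learning

### 5.1 Convex Losses

**Corollary 6.** Let the losses be convex, $\beta$-Lipschitz ($\beta\ge1$) and $[0,1]$-valued on the unit ball of $\mathbb R^d$. Under $(\epsilon,\delta)$-DP one can post $\widetilde O(m)$ models with
$$\mathbb E\,\mathrm{Reg}_0(B)=\widetilde O(\beta\sqrt d/\epsilon).$$
One can also post $\widetilde O(K)$ models with
$$\mathbb E\sum_k\ell_k(B)\le\mathrm{OPT}_K+\widetilde O(K\beta\sqrt d/\epsilon).$$

Up to logarithms, the first bound is the cost of privately training one model on one known group (Bassily et al., 2014). For constant $\beta$, much longer lists cannot improve either bound by more than logarithms.

**Theorem 7 (Lower bound).** There are constants $c,c'>0$ such that the following holds for $d\ge c^{-2}$ and $\delta\le c/m$. Let $\ell(w,x)=(1-\langle w,x\rangle/\sqrt d)/2$ for $w$ in the unit ball and $x\in\{\pm1\}^d\cup\{0\}$. For every $(\epsilon,\delta)$-DP algorithm that posts at most $e^{cd}$ models, some dataset has
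$$
\mathbb E\sum_k\ell_k(B)-\mathrm{OPT}_K\ge c'\min\{m,\ K\sqrt d/\epsilon\}.
$$

Both results are proved in Appendix A.4.

### 5.2 Mean-Regularized MTL with a Learned Partition

Let the task losses $l_k$ satisfy the conditions of Corollary 6, and let $\lambda>0$. For a partition $\Pi$ of the clients, the clustered form of the objective of Hu et al. (2023) is
$$
F(W,\Pi)=\frac1m\sum_{S\in\Pi}\sum_{k\in S}\Big(l_k(w_k)+\frac\lambda2\|w_k-\bar w_S\|^2\Big).
$$
Here each $w_k$ lies in the unit ball, and $\bar w_S$ is the mean of the models in $S$.

**Corollary 8.** An $(\epsilon,\delta)$-billboard private algorithm gives each client a model and one of $\widetilde O(K)$ cluster labels, with
$$
\mathbb E\,F(\widehat W,\widehat\Pi)\le\min_{W,\ |\Pi|\le K}F(W,\Pi)+\widetilde O\Big(\frac{K\beta\sqrt d}{\epsilon m}\Big).
$$

## 6 Conclusion and Future Work

Given a private base learner with a worst-case guarantee and constant success fraction, one billboard can serve all hidden coalitions with polylogarithmic overhead. For Lipschitz convex losses, this determines the error of private clustered learning with $\widetilde O(K)$ models up to logarithms.

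We have not optimized the logarithmic factors. It remains open when our groups can be sampled efficiently, whether exactly $K$ models suffice, and whether the quadratic cost in Theorem 5 is necessary.

## A Appendix

Let $q=\lceil\log_2m\rceil$. Since $J\le5\ln m$, $R\le5m\ln m$ and $q\le2.5\ln m$, we have $qmN\le m^7$. The base learners are therefore $(1,\delta_0)$-DP, even when Algorithm 1 is run with $\delta/q$ in place of $\delta$. Also $\delta_0\le\kappa/4$.

We often use the following fact. An inequality $P(E)\le aP'(E)+\delta$ for all events extends to expectations of $[0,1]$-valued functions, by integrating over level sets.

### A.1 Privacy Analysis: Proof of Theorem 1

**Lemma 1.** Fix the dataset and a client $v$. Let $P_{\rm in}$ and $P_{\rm out}$ be the laws of $B$ given $v\in V$ and given $v\notin V$. For every event $E$,
$$
P_{\rm in}(E)\le2P_{\rm out}(E)+\delta,\qquad P_{\rm out}(E)\le2P_{\rm in}(E)+\delta .
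$$

*Proof.* Condition on $V\setminus\{v\}$, and number all rounds of the algorithm consecutively. The *outcome* of a round is $(G\setminus\{v\},y)$. We prove both inequalities for the sequence of outcomes, which determines $B$.

Past outcomes determine the current list, all targets including $\tau_v$, and the set of active clients other than $v$. Given these outcomes, the law of the next round depends on the rest of the history only through whether $v$ is active. Write $G+v$ for $G\cup\{v\}$.

**Step 1: a bounded density for Train.** Let $v\notin G$ with $G+v$ feasible. We claim that
$$
\Pr[\mathrm{Train}(G+v)\in E]\le8\Pr[\mathrm{Train}(G)\in E]+\delta_0. \tag{2}
$$
If $|G|<s$, then $\mathrm{Train}(G)=\bot$, and $\mathrm{Train}(G+v)\neq\bot$ has probability at most $\Pr[\mathrm{Lap}(1)\ge b]\le\delta_0$.

If $|G|\ge s$, adding $v$ multiplies the probability of passing the size test by a factor in $[1,e]$. Couple the two random $s$-tuples by replacing $v$, if it occurs, with a uniformly random unused member of $G$. They differ in at most one position. Privacy of the base learner now gives (2), since $e^2<8$.

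Let $\mu_1,\mu_0$ be the laws of $\mathrm{Train}(G+v)$ and $\mathrm{Train}(G)$. By (2), the measure $\min(\mu_1,8\mu_0)$ has mass at least $1-\delta_0$. Complete it to a probability measure by adding a multiple of $8\mu_0-\min(\mu_1,8\mu_0)$. The result is within total variation distance $\delta_0$ of $\mu_1$ and has a density $f_G\le8$ with respect to $\mu_0$.

Modify the run with $v\in V$ so that it uses this measure whenever the group is $G+v$. Call the new law $P'$. Since $v$ joins at most one group per pass,
$$
\mathrm{TV}(P',P_{\rm in})\le N\delta_0\le\delta/3. \tag{3}
$$

**Step 2: one round.** Let $\nu_t$ be the conditional law of outcome $t$ under $P_{\rm out}$. Define
$$
a_t(G,y)=\mathbf 1[G+v\text{ is feasible}]\,f_G(y)\in[0,8],\qquad \pi_t=\mathbb E_{\nu_t}a_t .
$$
Thus $\pi_t$ is the $\nu_t$-probability that $G+v$ is feasible.

Every feasible set containing $v$ has the form $G+v$ with $G$ feasible. Making $v$ active therefore multiplies the normalizing constant of the draw by $1+\rho\pi_t$. If $v$ is active under $P'$, the outcome has the following subprobability densities with respect to $\nu_t$:
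$$
\frac1{1+\rho\pi_t}\quad\text{with $v$ outside the group},\qquad \frac{\rho a_t}{1+\rho\pi_t}\quad\text{with $v$ inside the group}.
$$
If $v$ is inactive, the outcome has law $\nu_t$.

**Step 3: the likelihood ratio.** Let $L_t$ be the density of the first $t$ outcomes under $P'$ with respect to $P_{\rm out}$, so $L_0=1$. Put
$$
W_t=L_{t-1}\,P'(v\text{ is active in round }t\mid\text{first $t-1$ outcomes}),\qquad W_t^+=\frac{W_t}{1+\rho\pi_t}.
$$
Both are predictable, and $0\le W_t^+\le W_t\le L_{t-1}$. Step 2 gives
$$
L_t-L_{t-1}=\rho W_t^+(a_t-\pi_t),\qquad W_t-W_t^+=\rho\pi_tW_t^+ .
$$
If rounds $t$ and $t+1$ lie in the same pass, then $W_{t+1}=W_t^+$. This is because an active client stays active exactly when it is outside the group.

Under $P_{\rm out}$, the process $L_t$ is a martingale. Stop it at the first time $\zeta$ with $|L_\zeta-1|>1/2$. For $t\le\zeta$ we have $W_t\le3/2$, so the increments have absolute value at most $12\rho$. Since $\mathbb E_{\nu_t}a_t^2\le8\pi_t$, their conditional variances are at most
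$$
8\rho^2(W_t^+)^2\pi_t\le12\rho\,(W_t-W_t^+).
$$
This bound telescopes within each pass. The total conditional variance is at most $18\rho N$, whatever the value of $T$.

Freedman's (1975) inequality states the following. A martingale with increments bounded in absolute value by $a$ and total conditional variance at most $\sigma^2$ ever deviates from its initial value by $u$ with probability at most $2\exp(-u^2/(2\sigma^2+2au))$. Hence
$$
P_{\rm out}(\zeta<\infty)\le2e^{-1/(192\rho N)}\le\delta/4 .
$$
Since $L_\zeta\le3/2+12\rho\le2$, we also have $P'(\zeta<\infty)\le\delta/2$. When $\zeta=\infty$, the final density lies in $[1/2,3/2]$. Thus
$$
P'(E)\le\tfrac32P_{\rm out}(E)+\delta/2,\qquad P_{\rm out}(E)\le2P'(E)+\delta/4 .
$$
Combining these with (3) proves the lemma. ∎

*Proof of Theorem 1.* Let $x,x'$ differ at client $v$, with output laws $P_x,P_{x'}$. The law $P_{\rm out}$ is the same for both. Lemma 1 gives $P_x(E)\le(1+p)P_{\rm out}(E)+p\delta$, while $P_{x'}(E)\ge(1-p)P_{\rm out}(E)$. Finally, $(1+p)/(1-p)\le1+3p\le e^\epsilon$. ∎

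### A.2 Utility Analysis: Proofs of Theorems 2 and 3 and Corollary 4

Within a stage, let $\omega(U)$ be the size of a largest feasible subset of $U$, and let $s=s(\gamma_j)$.

**Lemma 2 (One pass).** Condition on the history before a pass. Let $n_{\rm tr}$ and $n_{\rm sv}$ count the clients trained and served in it. Let $Y$ be the set of clients that are active at its start and are not trained in it. Then
$$
\mathbb E\,n_{\rm sv}\ge\frac\kappa4\,\mathbb E\,n_{\rm tr},\qquad \mathbb E\,\omega(Y)\le Q(s+2b)+\frac QT\,\mathbb E\,n_{\rm tr}+m^2\delta_0 .
$$

*Proof.* Condition on a group $G$ that passes the size test, and let $I$ be the random $s$-tuple given to the learner. It is feasible, so a uniformly random member of $I$ is served with probability at least $\kappa$.

If $|G|>s$, take a uniformly random $k\in G\setminus I$ and substitute it at a uniformly random position of $I$. The new tuple is uniform and independent of that position. On the new tuple, the learner therefore serves $k$ with probability at least $\kappa$. By privacy, it serves $k$ on $I$ with probability at least $(\kappa-\delta_0)/e\ge\kappa/4$. Summing over groups gives the first inequality.

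Call a round *large* if its active set has $\omega=\omega(U)\ge Q(s+2b)$. All subsets of a largest feasible set are feasible, so the normalizing constant is at least $(1+\rho)^\omega\ge e^{\rho\omega/2}$. There are at most $(m+1)^{\omega/Q}\le e^{\rho\omega/4}$ sets of size at most $\omega/Q$, each of weight at most one. In a large round, therefore,
$$
\Pr[|G|\le\omega/Q]\le e^{-\rho\omega/4}\le e^{-2b}\le\delta_0/2 .
$$
If instead $|G|>\omega/Q\ge s+2b$, the size test fails with probability at most $\delta_0/2$.

Call a large round *bad* if $|G|\le\omega/Q$ or the size test fails. Every other large round removes a client. So if any round is bad, one of the first $m$ large rounds is bad. This has probability at most $m\delta_0$, and in that case we use $\omega(Y)\le m$.

Suppose that no round is bad. If some round is not large, all groups before the first such round were trained. Then $Y$ lies in that round's active set, and $\omega(Y)<Q(s+2b)$. If all $T$ rounds are large, then $Y$ lies in every round's active set, and each round trains at least $\omega(Y)/Q$ clients. Then $\omega(Y)\le Qn_{\rm tr}/T$. ∎

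**Lemma 3 (One run).** Let $\mathrm{Gain}=\sum_{k=1}^m(\ell_k(B_0)-\ell_k(B))$. For every $B_0$ and $K$, Algorithm 1 satisfies
$$
\mathbb E\,\mathrm{Reg}_\alpha(B)\le\frac{C\Lambda^6\Delta}{\kappa^2\epsilon}+\frac{\mathbb E\,\mathrm{Gain}}K .
$$

*Proof.* Write $\mathrm{Reg}^V$ and $\mathrm{Gain}^V$ for the same quantities with their sums restricted to $V$.

**Step 1: one stage.** Let $M_j$ be the largest size of a feasible set of clients in $V$ that are never served in stage $j$. Each such client either belongs to the set $Y$ of some pass or is still active after the last pass.

By Lemma 2, each pass multiplies the expected number of active clients by at most $1-\kappa/4$. The expected number remaining after $R$ passes is therefore at most one. Let $n_j$ count the clients served in stage $j$, each of which is served only once in that stage. Lemma 2 and $Rm^2\delta_0\le1$ give
$$
\mathbb E M_j\le RQ\big(s(\gamma_j)+2b\big)+2+\frac{4Q}{\kappa T}\,\mathbb E\,n_j . \tag{4}
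$$
A served client's loss falls by at least $\gamma_j$ during the stage. Hence $\sum_j\gamma_jn_j\le\mathrm{Gain}^V$.

**Step 2: all stages.** Let $B^j$ be the list at the start of stage $j$, with $B^J=B$. For $h\in\mathcal H$ and $k\in V$, set
$$
r_{k,j}=\big(\ell_k(B^j)-\ell_k(h)-4\gamma_j\big)_+ .
$$
Then $r_{k,0}=0$. Since $4\gamma_{j+1}=3\gamma_j$, there are three cases in stage $j$.

- If $\ell_k(h)>\tau_k$, then $r_{k,j+1}=0$.
- If $k$ is served, then $r_{k,j+1}\le r_{k,j}$.
- Otherwise, $r_{k,j+1}\le r_{k,j}+\gamma_j$.

The clients in the last case are unserved, and $h$ meets all their targets. There are thus at most $M_j$ of them. Since $4\gamma_J\le\alpha$ and $M_j$ does not depend on $h$, we obtain $\mathrm{Reg}^V\le\sum_j\gamma_jM_j$. By (4), $\sum_j\gamma_j\le1$ and the choice of $T$,
$$
\mathbb E\,\mathrm{Reg}^V\le RQ(J\Delta+2b)+2+\frac{\mathbb E\,\mathrm{Gain}^V}{4K}. \tag{5}
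$$

**Step 3: clients outside the sample.** The dataset is fixed. For $\xi>0$, let $h_B$ be the first element of $\mathcal H$ that attains $\mathrm{Reg}_\alpha(B)$ to within $\xi$. Put $\psi_k(B)=(\ell_k(B)-\ell_k(h_B)-\alpha)_+$.

Lemma 1 implies $\mathbb E\psi_k\le2\mathbb E[\psi_k\mid k\in V]+\delta$. Moreover,
$$p\sum_k\mathbb E[\psi_k\mid k\in V]=\mathbb E\sum_{k\in V}\psi_k\le\mathbb E\,\mathrm{Reg}^V.$$
Letting $\xi\to0$ and using $m\delta\le1$ gives
$$
\mathbb E\,\mathrm{Reg}_\alpha(B)\le\frac2p\,\mathbb E\,\mathrm{Reg}^V+1 .
$$
The other direction of Lemma 1, applied to $\ell_k(B_0)-\ell_k(B)\in[0,1]$, gives
$$
\mathbb E\,\mathrm{Gain}^V\le p\,(2\,\mathbb E\,\mathrm{Gain}+1).
$$
Combining these two inequalities with (5),
$$
\mathbb E\,\mathrm{Reg}_\alpha(B)\le\frac6\epsilon\big(RQ(J\Delta+2b)+2\big)+2+\frac{\mathbb E\,\mathrm{Gain}}K .
$$
Finally, $J,b=O(\Lambda)$, $R=O(\Lambda/\kappa)$, $Q=O(\Lambda^4/\kappa)$ and $\Delta\ge1/4$. ∎

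*Proof of Theorem 2.* Apply Lemma 3 with $K=m$ and $\mathrm{Gain}\le m$. The trained groups in a pass are nonempty and disjoint, so $|B|\le1+Nm$. ∎

*Proof of Theorem 3.* Run Algorithm 1 a total of $q$ times with privacy parameters $(\epsilon/q,\delta/q)$. Start the first run from one arbitrary model, and each later run from the previous list. Basic composition gives $(\epsilon,\delta)$-DP. The final length is at most $1+qNT=O(K\Lambda^7/\kappa^3)$.

Given any $K$ comparators, assign each client to its best one and apply (1) to each part. This shows that every list satisfies
$$
\sum_k\ell_k(B)\le\mathrm{OPT}_K+\alpha m+K\,\mathrm{Reg}_\alpha(B).
$$
Let $g_i$ be the expectation of $\sum_k\ell_k(B)-\mathrm{OPT}_K-\alpha m$ after run $i$. The expected gain in run $i$ is $g_{i-1}-g_i$. With $\mathcal E=C\Lambda^7\Delta/(\kappa^2\epsilon)$, Lemma 3 gives
$$
g_i\le K\mathcal E+g_{i-1}-g_i .
$$
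Thus $g_i\le(K\mathcal E+g_{i-1})/2$. Since $g_0\le m$, we conclude that $g_q\le K\mathcal E+1$. ∎

*Proof of Corollary 4.* Let $u_k=\max_{o\in B}(\mathcal L_k(o)-\ell_k(o))_+$. Let $B'$ be the list obtained when $x_k$ is replaced by an independent copy. Then $B'$ is independent of $x_k$. Privacy and Hoeffding's maximal inequality give
$$
\mathbb E u_k\le e\,\mathbb E\max_{o\in B'}(\mathcal L_k(o)-\ell_k(o))_++\delta\le e\sqrt{\frac{\ln(Nm+2)}{2n}}+\delta .
$$
Now use $\mathcal L_k(o_k)\le\ell_k(B)+u_k$, take expectations in (1) with a fixed $h$, and apply Theorem 2. The term $\delta\le1/|S|$ is absorbed in the constant. ∎

### A.3 Core Stability: Proof of Theorem 5

**The mechanism.** For an ordered tuple $I$ of $s$ distinct clients, let $A_I$ be the density of $A$'s output on $I$. Densities are taken with respect to any measure dominating the finitely many laws under consideration. The mechanism does not depend on this choice. Set
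$$
\delta_1=\delta/8,\qquad \eta=\frac{\epsilon}{3+2\ln(1/\delta_1)},\qquad Z_0=\frac{(m+1)m^s}{\delta_1},
$$
$$
a_U(o)=\sum_{I\subseteq U}A_I(o)\,\mathbf 1[\text{all of $I$ accept }o],\qquad F_U(o)=\sum_{j=0}^m e^{\eta j}\min_{|D|\le j}a_{U\setminus D}(o).
$$
Start with $U=[m]$ and an empty list. In each round, either stop, with weight $Z_0$, or post a model $o$, with weight density $F_U(o)$. After posting $o$, remove from $U$ all clients that accept it. Each post removes a client, so there are at most $m$ posts and $m+1$ rounds.

**Privacy.** Let $v\notin U$. Using one deletion on $v$ shows that
$$
F_U\le F_{U+v}\le e^\eta F_U+a_{U+v}.
$$
Moreover, $F_{U+v}(o)=F_U(o)$ unless $v$ accepts $o$.

While $v$ is present, replace $F_{U+v}$ by $\min(F_{U+v},e^\eta F_U)$. This removes weight at most $\int a_{U+v}\le m^s$ in each round. The law of the run thus changes by at most $\delta_1$ in total variation. Call the modified law $P'$, and let $P_{\rm out}$ be the law of the run without $v$.

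Let $\pi_t$ be the conditional $P_{\rm out}$-probability that round $t$ posts a model that $v$ accepts. Up to and including the first such post, the ratio of normalizing constants lies in $[1,1+2\eta\pi_t]$. The ratio of weights differs from one only at that post, where it lies in $[1,e^\eta]$. Afterwards the two runs have the same conditional law. Hence
$$
\exp\Big(-2\eta\sum_t\pi_t\Big)\le\frac{dP'}{dP_{\rm out}}\le e^\eta,
$$
where the sum ends at that post, or at the end of the run if there is none.

The process
$$\mathbf 1[v\text{ has accepted nothing through round }t]\,\exp\Big(\sum_{i\le t}\pi_i\Big)$$
is a nonnegative supermartingale under $P_{\rm out}$, because $(1-\pi)e^\pi\le1$. By the maximal inequality, $\sum_t\pi_t\le1+\ln(1/\delta_1)$ except with probability $\delta_1$.

For datasets differing at $v$, apply the upper bound on the density to one and the lower bound to the other. This gives $(\epsilon,(1+2e)\delta_1)$-DP, and $(1+2e)\delta_1\le\delta$.

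**Utility.** Suppose that $S\subseteq U$ and that all of $S$ accept $A(S)$ with probability at least $1/2$. Let $\mu$ be the density of $A(S)$, and let $\mu_v$ be its density conditional on $v\in I$. We use the same symbols for the corresponding laws.

A uniform tuple can be coupled with a uniform tuple containing $v$ so that they differ in at most one position. Thus $\mu_v(E)\le e\mu(E)+1/(4m)$. For $E_v=\{\mu_v>4\mu\}$, this implies $\mu(E_v)\le1/(4m)$.

So, on a set of $\mu$-measure at least $1/4$, all of $S$ accept $o$ and $o$ lies in no $E_v$ with $v\in S$. For such $o$ and any $D$ with $|D|\le j=\lfloor|S|/(8s)\rfloor$,
$$
a_{U\setminus D}(o)\ge\mu(o)-\sum_{v\in D\cap S}\frac s{|S|}\mu_v(o)\ge\frac{\mu(o)}2 .
$$
Consequently $\int F_U\ge e^{\eta j}/8$, and the stopping probability in this round is at most $8Z_0e^{-\eta j}$. For $|S|\ge Cs^2\Lambda^2/\epsilon$, this is at most $\delta/(m+1)$.

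A blocking coalition is contained in $U$ when the mechanism stops. A union bound over the rounds finishes the proof. ∎

### A.4 Convex Losses: Proofs for Section 5

*Proof of Corollary 6.* Given $s$ requests, consider
$$
\Phi(w)=\frac1s\sum_{i=1}^s(\ell(w,x_i)-\tau_i)_+ .
$$
Each summand is convex and $\beta$-Lipschitz. On feasible inputs, $\min\Phi=0$.

Run $s^2$ steps of projected subgradient descent, adding Gaussian noise of standard deviation $O(\beta\sqrt\Lambda)$ to each coordinate of each subgradient. Each subgradient has sensitivity $2\beta/s$, so composition of Gaussian mechanisms gives $(1,\delta/m^7)$-DP. The standard stochastic subgradient bound gives $\mathbb E\Phi(\bar w)=O(\beta\sqrt{d\Lambda}/s)$ for the average iterate $\bar w$.

For some $s(\gamma)=O(\beta\sqrt{d\Lambda}/\gamma)$ this is at most $\gamma/2$. By Markov's inequality we obtain an $(s(\gamma),\gamma,1/2)$-learner. Apply Theorems 2 and 3 with $\alpha=1/m$ and $\Delta=O(\beta\sqrt{d\Lambda})$, noting that $\mathrm{Reg}_0\le\mathrm{Reg}_{1/m}+1$. ∎

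*Proof of Theorem 7.* **The instance.** Let
$$r=\min\{m,\lfloor1/\epsilon\rfloor\},\qquad M=\min\{\lfloor m/r\rfloor,\ K\lfloor c\sqrt d\rfloor\}.$$
Split $M$ data points into at most $K$ clusters, each of size at most $c\sqrt d$. For each cluster, independently draw $\theta$ uniformly from $[-1,1]^d$. Draw its points independently from the product distribution on $\{\pm1\}^d$ with mean $\theta$.

Give each point to $r$ clients. Give the remaining clients $x=0$, whose loss is constant. Note that $rM\ge(c/4)\min\{m,K\sqrt d/\epsilon\}$.

Add the model $0$ to $B$, which can only reduce losses. Put $t=\sqrt{2cd}$, so that $\ln|B|\le t^2$. Define $\phi_B(u)=\max_{o\in B}\langle o,u\rangle\ge0$.

Fix a cluster with parameter $\theta$ and points $X_1,\dots,X_{n_0}$. By group privacy, $B$ is $(1,\delta')$-DP in each point, with $\delta'=er\delta\le ec/n_0$. We bound the two terms in
$$\phi_B(X_i)\le\phi_B(X_i-\theta)+\phi_B(\theta).$$

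**The noise term.** Condition on $\theta$, and compare $B$ with the list computed after resampling $X_i$. For fixed $o$ in the unit ball, $\langle o,X_i-\theta\rangle$ is 1-sub-Gaussian and at most $2\sqrt d$. Privacy therefore gives
$$
\mathbb E\,\phi_B(X_i-\theta)\le e\sqrt2\,t+2\sqrt d\,\delta'. \tag{6}
$$

**The mean term.** Define
$$
w=w(B,\theta)=\frac{\sum_{o\in B}o\,e^{t\langle o,\theta\rangle}}{\sum_{o\in B}e^{t\langle o,\theta\rangle}} .
$$
Then $\|w\|\le1$. The weights have entropy at most $t^2$, so $\langle w,\theta\rangle\ge\phi_B(\theta)-t$. For fixed $B$, the derivative $\partial w_j/\partial\theta_j$ is $t$ times the variance of $o_j$ under these weights. These derivatives are nonnegative and sum to at most $t$.

Let $g_j(\theta)=\mathbb E[w_j\mid\theta]$. Differentiating the product distribution gives
$$
(1-\theta_j^2)\,\partial_jg_j=\mathbb E\Big[w_j\sum_i(X_{ij}-\theta_j)+(1-\theta_j^2)\,\partial_jw_j\ \Big|\ \theta\Big].
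$$
By integration by parts over $\theta_j\in[-1,1]$, the left side has expectation $2\mathbb E[\theta_jw_j]$. Summing over $j$,
$$
2\,\mathbb E\langle w,\theta\rangle\le\sum_i\mathbb E\langle w,X_i-\theta\rangle+t\le n_0(e+2\sqrt d\,\delta')+t. \tag{7}
$$
The last step applies the same resampling argument to $\langle w,X_i-\theta\rangle_+$. After resampling, its expectation is at most one.

**Conclusion.** Equations (6) and (7) give $\mathbb E\phi_B(X_i)=O(\sqrt{cd})$, which is at most $\sqrt d/6$ for small $c$. The comparator $\theta/\sqrt d$ lies in the unit ball and has $\mathbb E\langle\theta/\sqrt d,X_i\rangle=\sqrt d/3$.

Each of the $rM$ clients with nonzero data thus has expected excess loss at least $1/12$ relative to its cluster's comparator. Some dataset in the support has total expected excess loss at least $rM/12$. ∎

*Proof of Corollary 8.* For $u$ in the unit ball, define
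$$
\ell_k(u)=\min_{\|w\|\le1}\Big\{l_k(w)+\frac\lambda2\|w-u\|^2\Big\}.
$$
This Moreau envelope is convex and takes values in $[0,1]$. Its gradient is $\lambda(u-w)$, where $w$ is the minimizer. Strong convexity gives
$$\lambda\|u-w\|^2\le l_k(u)-l_k(w)\le\beta\|u-w\|,$$
so the envelope is $\beta$-Lipschitz.

The mean of a set of points minimizes the sum of squared distances to them. For these losses, therefore, $\mathrm{OPT}_K=m\min_{W,|\Pi|\le K}F(W,\Pi)$.

Apply Corollary 6. Each client takes its best posted $u$ as its label and the corresponding minimizer as its model. Replacing each $u$ by the mean of its clients' models can only lower the objective. Hence $mF(\widehat W,\widehat\Pi)\le\sum_k\ell_k(B)$, which proves the bound. ∎
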